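\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Approximate stabilization of all nondegenerate patterns\\
of the Schl\"ogl model by nonlocal time-delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schl\"ogl model is considered in a bounded Lipschitz domain of dimension at most three, under a
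Pyragas type feedback with one scalar delay kernel. We prove that every nondegenerate time-periodic
pattern generated by some kernel, however unstable, is a uniform limit of locally stable patterns of
the same period generated by other kernels. The control forces converge as well. Every nondegenerate
steady state is also such a limit, with control force tending to zero, although no kernel stabilizes
a linearly unstable steady state exactly. The kernels are bounded, compactly supported and of
integral one. They are allowed to change sign, and no bound on the gain or on the length of the
memory is obtained. The proof adds a small self-sustained oscillation, through which the cubic
reaction term couples the linearized equation to a copy of its adjoint.
\end{abstract}

\section{Introduction}

This paper is concerned with the design of delayed feedback for the Schl\"ogl model
\[
\partial_tu-\Delta u+R(u)=f ,
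\]
where $R$ is a cubic polynomial. Pyragas \cite{Py92} proposed to feed back the difference of a
delayed state and the present one. The nonlocal version of his controller is
\begin{equation}\label{E:f}
f(x,t)=\kappa\Big(\int_0^Tg(\tau)\,u(x,t-\tau)\,d\tau-u(x,t)\Big),\qquad \int_0^Tg(\tau)\,d\tau=1 .
\end{equation}
This feedback is linear and time-invariant. It acts in the same way at every point $x$ and uses only
the past of $u$ at that point.

Nestler, Sch\"oll and Tr\"oltzsch \cite{NST} posed the problem of choosing a nonnegative $g$ so that
the solution is close to a desired pattern. Casas, Mateos and Tr\"oltzsch \cite{CMT18,CMT19} extended
it to signed measures and to multiple delays. The reason given in \cite{NST} for preferring feedback
to open-loop control is stability. The optimization, however, takes place on a finite time interval
and for one initial function, so that nothing forces the optimal pattern to be stable. This leaves a
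basic question. \emph{Which of the patterns that kernels can generate can they generate stably?}

The known results suggest severe restrictions. On smooth convex domains, all nonconstant steady states
are unstable \cite{CH,Ma}. By the argument behind the odd-number limitation \cite{Na}, no controller
\eqref{E:f} removes a real instability of a steady state, see Remark~\ref{R:exact}. For periodic
orbits of autonomous systems, the odd-number limitation was refuted in \cite{FFGHS} by a matrix gain,
while obstructions remain for scalar gains in the classical scheme \cite{dWS}. Spatially local delayed
feedback can enlarge the stability region of particular waves \cite{BS}. For scalar
reaction-diffusion equations on the circle, however, control terms modelled directly on that of
Pyragas fail \cite{Sch}. Other positive results therefore enlarge the class of controllers. They add
an unstable variable \cite{Py01}, a periodically modulated gain \cite{Si}, or spatial shifts and
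convolutions \cite{Sch,SD}.

Our main result is that, for nondegenerate patterns, all such restrictions disappear when an
arbitrarily small error is tolerated. We keep the form \eqref{E:f}. As in \cite{CMT18}, the kernel may
change sign, and we are free to choose $\kappa$ and $T$. Then each nondegenerate steady state and each
nondegenerate periodic closed-loop solution is a uniform limit of locally stable periodic closed-loop
solutions. No condition is placed on the number of unstable directions, on the multiplicity of
unstable eigenvalues, or on symmetries of the domain. In this sense, a pattern can be optimized first
and stabilized afterwards at an arbitrarily small loss. To our knowledge, this is new even for
unstable constant states.

The proof has three ingredients. First, a periodic solution depends only on the values of the
transfer function at its harmonics. We show that it can be stabilized if these values can be joined to
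strongly damping ones by a path along which the linearized periodic problem is invertible. This is an
interpolation argument in the spirit of stabilization by stable controllers \cite{YBL} and of the
conformal mapping method of \cite{Ta}. Second, we let the feedback sustain a small additional
oscillation, which couples selected harmonics through the reaction term. This is related to
vibrational control \cite{Me}, where the oscillation is imposed from outside. Third, we use these
couplings to attach a copy of the adjoint linearized operator to the linearized operator. The pair
can be deformed without loss of invertibility. This resembles the Whitehead lemma of $K$-theory
\cite{Mi}, and the copy takes over the role of the unstable variable of \cite{Py01}.

\section{The feedback model and the main result}

We consider the equation
\begin{equation}\label{E:state}
\begin{array}{rcll}
\partial_tu-\Delta u+R(u)&=&\displaystyle\kappa\Big(\int_0^Tg(\tau)u(x,t-\tau)\,d\tau-u(x,t)\Big)
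&\mbox{in }\Omega\times(0,\infty),\\[2ex]
\partial_nu&=&0&\mbox{on }\partial\Omega\times(0,\infty),\\[1ex]
u&=&u^0&\mbox{in }\Omega\times[-T,0].
\end{array}
\end{equation}

\noindent{\bf Assumptions.} The domain $\Omega\subset\R^N$ is bounded and Lipschitz, and $N\le3$. The
function $R$ is a real cubic polynomial with leading coefficient $\rho>0$. We fix $C_R\ge0$ with
$R'\ge-C_R$. A \emph{controller} consists of $\kappa\in\R$, $T>0$ and a real function
$g\in L^\infty(0,T)$ with integral one. Initial functions belong to
$\mathcal C=C(\bar\Omega\times[-T,0])$.
\medskip

Throughout, $\Delta$ is the Neumann Laplacian. It generates a compact $C_0$-semigroup in
$C(\bar\Omega)$, and $\|e^{t\Delta}\|_{L^2(\Omega)\to C(\bar\Omega)}\le Ct^{-N/4}$ for $t\le1$, see
\cite{Ni,Ou}. Problem \eqref{E:state} has a unique global solution \cite{NST,CMT18}, which depends
smoothly on $u^0$. At a $P$-periodic solution, the derivative of the time-$P$ map in $\mathcal C$ is
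called the monodromy operator. It has a compact power, cf.\ \cite{Wu}.

For a $P$-periodic function we write $u=\sum_ku_k(x)e^{ik\omega t}$ with $\omega=2\pi/P$, and we call
the indices $k$ harmonics. We also put
\[
f[u]=\partial_tu-\Delta u+R(u).
\]
Along a solution of \eqref{E:state}, this is the control force.

\begin{definition}\label{D:stable}
A $P$-periodic solution $\bar u$ of \eqref{E:state} is \emph{stable} if there are $C,\alpha>0$ with
the following property. For each $u^0$ sufficiently close to $\bar u$ in $\mathcal C$, there is a
$P$-periodic solution $\tilde u$ such that
\[
\|\tilde u-\bar u\|_\infty\le C\|u^0-\bar u\|_{\mathcal C},\qquad
\|u(t)-\tilde u(t)\|_{C(\bar\Omega)}\le Ce^{-\alpha t}\|u^0-\bar u\|_{\mathcal C}\quad(t\ge0).
\]
\end{definition}

\begin{definition}\label{D:nondeg}
A \emph{nondegenerate pattern} of period $P$ is a function $u^*$ of one of the following types.
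\begin{enumerate}
\item[(i)] $u^*$ is a steady state and $-\Delta+R'(u^*)$ is invertible. Here, $P>0$ is arbitrary.
\item[(ii)] $u^*$ is a nonstationary $P$-periodic solution of \eqref{E:state} for some controller, and
$1$ is an algebraically simple eigenvalue of its monodromy operator. In this given controller,
$g(\tau)\,d\tau$ may also be a finite signed measure of total mass one.
\item[(iii)] $u^*$ is real and nonstationary, its harmonics lie in a finite symmetric set $S\ni0$, and
\begin{equation}\label{E:HB}
(d_k-\Delta)u^*_k+R(u^*)_k=0,\qquad k\in S,
\end{equation}
holds with numbers $d_k=\overline{d_{-k}}$, $d_0=0$. The linearization of this finite system has the
kernel $\R\,\partial_tu^*$. Moreover, for some $k_0\ne0$ and $z\in\C$, its range does not contain
$\Re(z\,u^*_{k_0}e^{ik_0\omega t})$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{T:main}
Let $u^*$ be a nondegenerate pattern of period $P$, and let $\varepsilon>0$. Then there is a controller
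for which \eqref{E:state} has a stable, nonstationary, $P$-periodic solution $\bar u$ with
\[
\sup_{x,t}|\bar u-u^*|<\varepsilon,\qquad
\sup_t\big\|f[\bar u](t)-f[u^*](t)\big\|_{L^2(\Omega)}<\varepsilon .
\]
In case {\rm(i)}, we have $f[u^*]=0$, and the solution $\tilde u$ of Definition~\ref{D:stable} is always
a time shift of $\bar u$.
\end{theorem}

The consequence for the design problem is immediate.

\begin{corollary}
Let $J(u,f)$ be a functional on $P$-periodic functions that is continuous with respect to the two norms
in Theorem~\ref{T:main}. Then the infimum of $J(u,f[u])$ over all controllers and their stable
$P$-periodic solutions does not exceed its infimum over all nondegenerate patterns of period $P$.
\end{corollary}

This covers the tracking term and, for $u\ne0$, the cross correlation of \cite{NST}, both taken over
one period. A penalty on the control force may be added, but not one on $\kappa$ or $g$.

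\begin{remark}\label{R:exact}
The error cannot be avoided. Let $u^*$ be a steady state at which $-\Delta+R'(u^*)$ has an eigenvalue
$\mu<0$, and let $\hat g$ be the Laplace transform of $g$. The function
$\lambda+\kappa-\kappa\hat g(\lambda)+\mu$ is negative at $\lambda=0$ and positive for large $\lambda$.
Hence $u^*$ is linearly unstable for every controller.
\end{remark}

\begin{remark}
Some nondegeneracy is needed. Let $u^*$ be a zero of $R$ of multiplicity two. Every periodic solution
satisfies $\int_0^P\!\int_\Omega R(u)=0$, so the only one uniformly close to $u^*$ is $u^*$ itself. It
is not stable in the sense of Definition~\ref{D:stable}, because the constants solve the linearized
equation.
\end{remark}

\begin{remark}
The bounds $0\le g\le\beta$ of \cite{NST} are not imposed, and we make no claim about kernels that
satisfy them. We also have no estimate for $\kappa$, $T$, the rate $\alpha$, or the size of the basin of
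attraction in terms of $\varepsilon$.
\end{remark}

\section{Periodic solutions and their multipliers}

Let $\W$ be the Banach algebra of real $P$-periodic functions with
$\|u\|_\W=\sum_k\|u_k\|_{C(\bar\Omega)}<\infty$. It is complexified when necessary. For $z\in\C$ we set
\[
m(z)=\sup_{\mu\ge0}\frac{(1+\mu)^{7/8}}{|z+\mu|},\qquad m(\infty)=0 .
\]
Since $N/4<7/8$, the semigroup estimate above yields
\begin{equation}\label{E:res}
\|(z-\Delta)^{-1}\|_{L^2(\Omega)\to C(\bar\Omega)}\le C\,m(z).
\end{equation}
We have $m(z)\le(\Re z)^{-1/8}$ for $\Re z\ge1$, and $m(z+\sigma)\le m(z)$ for $\sigma\ge0$. Moreover,
$m(z)\to0$ as $|z|\to\infty$ in any sector $|\arg z|\le\text{const}<\pi$.

A \emph{multiplier} is a sequence $d=(d_k)_{k\in\Z}$ in $\C\cup\{\infty\}$ such that
$d_{-k}=\overline{d_k}$ and $m(d_k)\to0$ as $|k|\to\infty$. With it we associate the problem
\begin{equation}\tag{$E_d$}
(d_k-\Delta)u_k+R(u)_k=0\quad\text{if }d_k\ne\infty,\qquad u_k=0\quad\text{if }d_k=\infty .
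\end{equation}
The $P$-periodic solutions of \eqref{E:state} are the solutions of $(E_d)$ for
\[
d_k=ik\omega+\kappa-\kappa\hat g(ik\omega),
\]
and then $d_0=0$. They belong to $\W$. Indeed, they are continuous and have a time derivative in $L^2$,
so that $\sum_k\|R(u)_k\|_{L^2}<\infty$ and \eqref{E:res} applies. By parabolic regularity, the same
argument applies to $\partial_tu$ and to periodic solutions of the linearized equations below.

For any $u\in\W$ and any multiplier $d$, we define
\[
\big(L(u,d)v\big)_k=(d_k-\Delta)v_k+(R'(u)v)_k\qquad(d_k\ne\infty)
\]
as a closed operator in $\{v\in\W:\ v_k=0\text{ if }d_k=\infty\}$. It has a compact resolvent. We call
$d$ \emph{regular for $u$} if $L(u,d)$ is injective, and hence invertible. Notice that $u$ need not
solve $(E_d)$.

Multipliers are given the following topology. A basic neighborhood of $d$ is determined by $\epsilon>0$
and a finite symmetric set $S'$ such that $d_k$ is finite on $S'$ and $m(d_k)<\epsilon$ off $S'$. It
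consists of all $d'$ with $|d'_k-d_k|<\epsilon$ on $S'$ and $m(d'_k)<\epsilon$ off $S'$. By a
\emph{path} we mean a continuous path of multipliers along which only finitely many entries vary, each
being infinite on at most finitely many closed intervals.

A bounded sequence $e=(e_k)$ with $e_{-k}=\overline{e_k}$ acts on $\W$ by $(eu)_k=e_ku_k$. Suppose that
finitely many such sequences $e^j$ are given, each supported on finitely many harmonics where $d$ is
finite, together with equally many functionals $\ell_j$ on $\W$. The associated \emph{bordered operator}
is
\[
B(u,d)(v,a)=\Big(L(u,d)v+\sum_ja_je^ju,\ (\ell_j(v))_j\Big),\qquad a_j\in\R .
\]

\begin{lemma}\label{L:pert}
{\rm(a)} The pairs $(u,d)$ for which $L(u,d)$ is invertible form an open set, on which the inverse is
locally bounded. The same holds for $B(u,d)$.

{\rm(b)} Let $u$ solve $(E_d)$ and let $B(u,d)$ be invertible. For each $d'$ near $d$, there is a unique
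$(u',\eta)$ near $(u,0)$ such that $\ell_j(u'-u)=0$ and $u'$ solves the problem with the multiplier
$d'+\sum_j\eta_je^j$. It depends continuously on $d'$.
\end{lemma}

\begin{proof}
Take $S'$ as in the definition of a neighborhood, containing the supports of the $e^j$. Then $(E_d)$ is
equivalent to $F(u,d)=0$, where
\[
F(u,d)_k=\begin{cases}
u_k+(1-\Delta)^{-1}\big((d_k-1)u_k+R(u)_k\big),&k\in S',\\
u_k+(d_k-\Delta)^{-1}R(u)_k,&k\notin S',
\end{cases}
\]
and $(\infty-\Delta)^{-1}:=0$. By \eqref{E:res}, $F(\cdot,d)$ is a polynomial map of the fixed space $\W$
whose coefficients are norm continuous in $d$. Its derivative is a compact perturbation of the identity
and has the same kernel as $L(u,d)$. The claims follow from the Neumann series and the implicit function
theorem.
\end{proof}

\section{Construction of a kernel from a regular path}

\begin{theorem}\label{T:path}
Let $\kappa>C_R$, and let $d_k(s)=ik\omega+\kappa-c_k(s)$, $0\le s\le1$, be multipliers. Assume that the
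$c_k$ are continuous, differentiable at $0$, zero at $s=1$, and identically zero for all but finitely
many $k$. Let $d_0(0)=0$, let $u$ solve $(E_{d(0)})$, and suppose that
\begin{equation}\label{E:1s}
\|L(u,d(s))^{-1}\|\le C/s,\qquad0<s\le1 .
\end{equation}
Suppose also that $\ker L(u,d(0))$ is the tangent space at $u$ of a $C^1$ manifold of solutions of
$(E_{d(0)})$. Then there is a controller with gain $\kappa$ for which $u$ is a stable solution of
\eqref{E:state}.
\end{theorem}

\begin{proof}
\emph{A polynomial path.} We approximate $(c_k(s)-c_k(0))/s$ uniformly by polynomials, keeping the
symmetry in $k$ and the values at $s=1$. This changes $c(s)$ by a small multiple of $s$ and preserves
\eqref{E:1s}. So we may assume that the $c_k$ are polynomials. By the analytic Fredholm theorem, the
inverse of $L(s):=L(u,d(s))$ is meromorphic in $s\in\C$. By \eqref{E:1s}, it has at most a simple pole at
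$0$ and no pole in $(0,1]$. Hence there is a bounded open set $U\subset\C$ containing $[0,1]$ with
\begin{equation}\label{E:U}
\|L(s)^{-1}\|\le C'/|s|,\qquad s\in U\setminus\{0\}.
\end{equation}

\emph{A map of the disc.} Let $\Sigma=\{\lambda:\ \Re\lambda\ge0,\ |\Im\lambda|\le\omega/2\}$ and
$\epsilon>0$. We claim that there is a real polynomial $\vartheta$ with $\vartheta(1)=0$ that maps the
closed unit disc into $U$ and satisfies
\begin{equation}\label{E:alt}
|\lambda|\le\epsilon\,|\vartheta(e^{-\lambda P})|\quad\text{or}\quad
|\vartheta(e^{-\lambda P})-1|\le\epsilon\qquad\text{for each }\lambda\in\Sigma .
\end{equation}
Take a thin solid ellipse in $U$ with major axis $[0,1]$. Let $\psi$ map the disc conformally onto its
interior, with $\psi$ real on the real axis, $\psi(1)=0$ and $\psi(-1)=1$. The map extends conformally
across the unit circle, so $|\psi(z)|\ge c|1-z|$. For $0<a<1$, put
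$\psi_a(z)=\psi\big((z-a)/(1-az)\big)$. If $r$ is small, then
\[
|\psi_a(e^{-\lambda P})|\ge\frac{c'\,|\lambda|}{1-a+Pr}\qquad\text{for }\lambda\in\Sigma,\ |\lambda|\le r .
\]
On the rest of $\Sigma$, we have $\psi_a(e^{-\lambda P})\to1$ uniformly as $a\to1$. Choosing first $r$
and then $a$, we obtain \eqref{E:alt} for $\psi_a$ with $\epsilon/2$. Finally, we replace the function
$\psi_a(z)/(1-z)$, which is holomorphic and zero-free on the closed disc, by a Taylor polynomial of high
degree.

\emph{The kernel.} We define $g$ by
\[
\kappa\hat g(\lambda)=\sum_kc_k\big(\vartheta(e^{-\lambda P})\big)\,\pi_k(\lambda),\qquad
\pi_k(\lambda)=\frac1P\int_0^Pe^{-(\lambda-ik\omega)\tau}\,d\tau .
\]
Then $g$ is real, bounded and compactly supported in $[0,\infty)$. For $\Re\lambda\ge0$ and $j\in\Z$,
\begin{equation}\label{E:pi}
|\pi_k(\lambda+ij\omega)|\le1,\qquad|\pi_k(\lambda+ij\omega)-\delta_{jk}|\le P|\lambda| .
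\end{equation}
In particular, $\kappa\hat g(ik\omega)=c_k(0)$. Thus $g$ has integral one, and the controller has the
multiplier $d(0)$.

\emph{Linear stability.} A function $e^{\lambda t}y$ with $P$-periodic $y$ solves the linearization of
\eqref{E:state} at $u$ if and only if $\cL(\lambda)y=0$, where
\begin{equation}\label{E:Floq}
(\cL(\lambda)y)_j=\big(\lambda+ij\omega+\kappa-\kappa\hat g(\lambda+ij\omega)-\Delta\big)y_j+(R'(u)y)_j .
\end{equation}
Let $0\ne\lambda\in\Sigma$ and $s=\vartheta(e^{-\lambda P})$. The constants below do not depend on
$\epsilon$. In the first case of \eqref{E:alt}, the estimate \eqref{E:pi} gives
$\|\cL(\lambda)-L(s)\|\le C|\lambda|\le C\epsilon|s|$. For small $\epsilon$, it follows from \eqref{E:U}
that
\begin{equation}\label{E:pole}
\|\cL(\lambda)^{-1}\|\le2C'/|s|\le2C'\epsilon/|\lambda| .
\end{equation}
In the second case, $c(1)=0$ implies $|\kappa\hat g(\lambda+ij\omega)|\le C\epsilon$ for all $j$. Then
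$\Re\langle\cL(\lambda)y,y\rangle\ge(\kappa-C_R-C\epsilon)\|y\|^2$ in $L^2$, so $\cL(\lambda)$ is again
injective for small $\epsilon$.

Hence the monodromy operator $M$ has no spectrum in $\{|z|\ge1\}$ other than $1$. A Jordan chain at $1$
would give a solution $y_1+ty_0$ with periodic $y_1$ and $y_0\neq0$. Then
$\cL(\lambda)(y_0+\lambda y_1)=O(\lambda^2)$, which contradicts \eqref{E:pole} as $\lambda\downarrow0$.
Therefore $\mathcal C=\ker(M-I)\oplus\mathcal C_s$, where $M$ has spectral radius less than one on the
invariant subspace $\mathcal C_s$.

\emph{Nonlinear stability.} By assumption, $\ker(M-I)$ is tangent to a manifold of fixed points of the
time-$P$ map $\Phi$. Each point near $u$ is uniquely of the form $\tilde u+w$, with $\tilde u$ on this
manifold and $w\in\mathcal C_s$, and these coordinates are Lipschitz. Choose $n$ with
$\|M^n|_{\mathcal C_s}\|\le1/4$. Near $u$ we have $\Phi^n(\tilde u+w)=\tilde u+M^nw+o(\|w\|)$. So the new
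coordinates satisfy $\|w'\|\le\|w\|/2$ and $\|\tilde u'-\tilde u\|\le\|w\|$. Iteration gives the estimates
of Definition~\ref{D:stable}, with a limit on the manifold.
\end{proof}

\section{Adding a small oscillation}

By Remark~\ref{R:exact}, a path as in Theorem~\ref{T:path} need not exist for $u^*$ itself. We therefore
modify $u^*$. All modifications will be small in the norm
\[
\|u\|_*=\|u\|_\W+\sum_k\|(ik\omega-\Delta)u_k\|_{L^2(\Omega)},
\]
which controls both quantities in Theorem~\ref{T:main}.

\subsection{Reduction to finitely many harmonics}\label{S:red}

\begin{lemma}\label{L:trunc}
Each pattern of type {\rm(ii)} is a limit in $\|\cdot\|_*$ of patterns of type {\rm(iii)}.
\end{lemma}

\begin{proof}
Let $d$ be the multiplier of the given controller, and define $\cL$ by \eqref{E:Floq} for this controller
and $u^*$. Algebraic simplicity means that $\cL(0)=L(u^*,d)$ has the kernel $\R\,\partial_tu^*$ and that
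its range, a closed hyperplane, does not contain $\cL'(0)\partial_tu^*$. Hence the part of
$\cL'(0)\partial_tu^*$ belonging to some pair of harmonics $\pm k_0\ne0$ is not in the range. This part has
the form $eu^*$ with $e$ supported on $\pm k_0$. The operator bordered with $e$ and with
$\ell(v)=\langle v,\partial_tu^*\rangle$ is therefore invertible.

Replace $d_k$ by $\infty$ for $|k|>K$. As $K\to\infty$, Lemma~\ref{L:pert} gives solutions $u$ that tend to
$u^*$ in $\W$ and have invertible bordered operators. They are of type (iii). For $|k|\le K$ they satisfy
\[
(ik\omega-\Delta)u_k=(ik\omega-d_k-\eta e_k)u_k-R(u)_k .
\]
Since $ik\omega-d_k$ is bounded, they converge in $\|\cdot\|_*$.
\end{proof}

From now on, $u^*$ is of type (i) or (iii). It solves $(E_{d^*})$, where $d^*_0=0$ and $d^*$ is finite
exactly on a set $S\subset[-K,K]$. In case (iii), we fix $e^1$, supported on $\pm k_0$, such that the
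operator $B_1$ bordered with $e^1$ and $\ell_1(v)=\langle v,\partial_tu^*\rangle$ is invertible at
$(u^*,d^*)$. In case (i), we take $S=\{0\}$ and $K=0$. \emph{In case} (i), \emph{the quantities $e^1$,
$\tilde e^1$, $\ell_1$, $\eta_1$ and $s_1$ are omitted everywhere, and $B_1=L$.}

Put $p=4K+1$. In this section and the next, only harmonics $k+np$ with $|k|\le K$ have finite multipliers.
We denote them by $(k,n)$. A sum of at most four such integers vanishes only if the sums of the $k$'s and of
the $n$'s both vanish. We may therefore regard our functions as functions
\[
u=\sum u_{k,n}(x)\,e^{i(k\theta_1+n\theta_2)}
\]
of two independent angles. Both $(E_d)$ and $L(u,d)$ are equivariant under shifts of either angle. With
$\partial_j=\partial/\partial\theta_j$, we have $\partial_t=\omega(\partial_1+p\,\partial_2)$. The harmonics
$(k,0)$, $k\in S$, are called \emph{base harmonics}. By $X$ we denote the real $L^2$ space of functions of
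$(x,\theta_1)$ with harmonics in $S$, the measure in $\theta_1$ being normalized.

Define $\tilde e^1_k=e^1_k/(ik)$ for $k=\pm k_0$ and $\tilde e^1_k=0$ otherwise. Then
$L(u^*,d^*+s\tilde e^1)\partial_1u^*=s\,e^1u^*$. So, for $s\ne0$, this operator is invertible if and only if
$B_1(u^*,d^*+s\tilde e^1)$ is. We fix $s_0>0$ such that the latter is invertible for $0\le s\le s_0$, and put
\[
d^\circ=d^*+s_0\tilde e^1,\qquad L_\sigma=L(u^*,d^\circ)+\sigma\quad(\sigma\ge0).
\]
We consider $L_\sigma$ as an operator in $X$. Then $L_0$ is invertible, and there is $C_1\ge0$ with
\[
\langle L_\sigma v,v\rangle\ge\|\nabla v\|^2+(\sigma-C_1)\|v\|^2 .
\]

Let $A=-\Delta+R'(u^*)_0$, where the index $0$ denotes the time average. Let $\mu_1<\mu_2\le\dots$ be the
eigenvalues of $A$, and let $\phi>0$ be its normalized first eigenfunction. By $\Pi$ we denote the spectral
projection for $\mu_1,\dots,\mu_J$. We fix $J$ with $\mu_J<\mu_{J+1}$ and $\gamma>0$ such that
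\[
\|\nabla w\|^2+\gamma\|\Pi(\phi^4w)\|^2\ge(C_1+1)\|w\|^2\qquad\text{for all }w\in H^1(\Omega).
\]
This is possible. Otherwise, letting $J,\gamma\to\infty$, we find unit vectors that are bounded in
$H^1(\Omega)$ and have an $L^2$ limit $w$ with $\phi^4w=0$. Consequently,
\begin{equation}\label{E:coer}
\langle L_\sigma v,v\rangle+\gamma\|\Pi(\phi^4v)\|^2\ge\|v\|^2\qquad(\sigma\ge0),
\end{equation}
and the same holds for the adjoint $L_\sigma^*$.

\subsection{Choice of the frequencies}

Let $I_1$ and $I_2$ be two disjoint copies of $S\times\{1,\dots,J\}$, and let $I=I_1\cup I_2$. Given numbers
$q$ and $\nu_\iota$, $\iota\in I$, we put
\[
\cT=\{\nu_\iota\pm q:\ \iota\in I\}\cup\{\nu_\iota:\ \iota\in I_1\}.
\]

\begin{lemma}\label{L:freq}
There are distinct positive even integers $q$, $\nu_\iota$, for which the listed elements of $\cT$ are
distinct, and a finite set $\cN=\cN_0\cup\{n':n\in\cT\}$ of positive odd integers with the following
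properties.
\begin{enumerate}
\item[\rm(a)] The numbers $n'$ are distinct and do not belong to $\cN_0$. We have $1,3\in\cN_0$, and each
element of $\cN\setminus\{1\}$ is a sum of three elements of $\cN_0$.
\item[\rm(b)] Each $n\in\cT$ is a sum of two elements of $\pm\cN$ in exactly one way, up to order, namely
$n=n'+n''$ with $n''\in\cN_0$.
\item[\rm(c)] None of the numbers $q$, $2q$, $\nu_\iota$ $(\iota\in I_2)$, $\nu_\iota+\nu_{\iota'}$ and
$\nu_\iota-\nu_{\iota'}$ (the last for $\iota\ne\iota'$) is a sum of two elements of $\pm\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose real numbers $0<q<\nu_\iota$ and $\xi_n\in(0,n)$, $n\in\cT$, which together are linearly
independent over $\mathbb Q$. The set
\[
\Xi=\{0\}\cup\{\pm3^{-l}\xi_n,\ \pm3^{-l}(n-\xi_n):\ n\in\cT,\ l\ge0\}
\]
is compact, and its nonzero points are isolated. Suppose that a sum of two of its elements lies in the
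rational span of $q$ and the $\nu_\iota$. Comparing the coefficients of the $\xi_n$, we see that the sum
vanishes or has the form $\pm3^{-l}(\xi_n+(n-\xi_n))$. So the numbers in (c) do not belong to $\Xi+\Xi$, and
$n\in\cT$ has only the representation $\xi_n+(n-\xi_n)$.

Now multiply all numbers by a large factor $\Lambda$. Round $q$ and $\nu_\iota$ to even integers, round
$\xi_n$ to an odd integer $n'$, and put $n''=n-n'$. Let $\cN_0$ consist of the numbers $n''$ and of all
positive odd integers within distance $3$ of some $3^{-l}n'$ or $3^{-l}n''$ with $l\ge1$. Each odd integer
$h\ge3$ is a sum of three positive odd integers within distance $4/3$ of $h/3$. This proves the second
sentence of (a). All elements of $\pm\cN$ lie within a bounded distance of the corresponding points of
$\Lambda\Xi$. The remaining claims therefore follow from the preceding paragraph by compactness, when
$\Lambda$ is large.
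\end{proof}

\subsection{The auxiliary oscillation}

We now excite the harmonics $(0,\pm n)$, $n\in\cN$, which we call \emph{pump harmonics}. For a sign
$\varsigma=\pm1$ to be chosen, let $\tilde e^2$ have the value $\varsigma$ at $(0,\pm1)$, and let $e^2$ have
the values $\pm i\varsigma$ there. Both vanish elsewhere. Put $\ell_2(v)=\Im\int_\Omega v_{0,1}\phi\,dx$. From
now on, $B$ denotes the operator bordered with $e^1,e^2,\ell_1,\ell_2$. If $u$ solves $(E_d)$, then
equivariance gives
\begin{equation}\label{E:phase}
\tilde e^i\partial_ju=\delta_{ij}e^ju,\qquad L(u,d+s_1\tilde e^1+s_2\tilde e^2)\,\partial_ju=s_je^ju .
\end{equation}
For the solutions below, the matrix $(\ell_i(\partial_ju))$ is diagonal and invertible. Hence, for
$s_1s_2\ne0$, the multiplier $d+s_1\tilde e^1+s_2\tilde e^2$ is regular for $u$ if and only if $B$ is
invertible there.

\begin{lemma}\label{L:pump}
Let non-real numbers $\alpha_n$, $n\in\cT$, be given. There are a sequence $\delta\downarrow0$ and, for each
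$\delta$, a sign $\varsigma$, a multiplier $d$ and a solution $u$ of $(E_d)$ with the following properties.
\begin{enumerate}
\item[\rm(a)] We have $d_0=0$, and $d$ is finite exactly at the base and pump harmonics.
\item[\rm(b)] $\|u-u^*\|_*\to0$, and $R'(u)_{0,n}/\delta\to\alpha_n\phi^4$ in $L^2(\Omega)$ for $n\in\cT$.
\item[\rm(c)] $B(u,d)$ is invertible. For all small $s_1,s_2>0$, the multiplier
$d+s_1\tilde e^1+s_2\tilde e^2$ can be joined to $d^\circ$ by a path that is regular for $u$ and on which no
further entries become finite.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a bifurcating branch.} At first we only use $n\in\cN_0$. Fix $\beta>0$. We take the multiplier
$d^*+\eta_1e^1$ at the base harmonics, $-\mu_1+\xi$ at $(0,\pm1)$, and $-\mu_1+\beta$ at the other
$(0,\pm n)$. We seek
\[
u=v+w,\qquad w=\sum_{n\in\cN_0}2w_n(x)\cos n\theta_2,\qquad \ell_1(v-u^*)=0,\qquad\int_\Omega w_1\phi\,dx=r,
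\]
where $v$ has only base harmonics and $w_n$, $\xi$ are real. All $n$ are odd. Hence the reaction term equals
$R(v)+R''(v)\sum_nw_n^2$ in the base equations, and $R'(v)_0w_n+\rho(w^3)_n$ in the equation for $(0,n)$.

As in \cite{CR}, put $w=rW$ and divide the pump equations by $r$. The resulting system is analytic in $r^2$.
At $r=0$ it has the solution $v=u^*$, $\eta_1=\xi=0$, $W_1=\phi$, and $W_n=0$ for $n>1$. There, its derivative
with respect to $(v,\eta_1,W,\xi)$ is block triangular and invertible. We obtain an analytic branch of
solutions, which tends to $u^*$ in $\|\cdot\|_*$ as $r\to0$.

If $w_n=O(r^{\min(n,j)})$ for all $n$, then $(w^3)_n=O(r^{\min(n,j+2)})$. By induction, $w_n=O(r^n)$. Products
with a negative index contribute only $O(r^{n+2})$ to $(w^3)_n$. Therefore
\begin{equation}\label{E:psi}
\begin{split}
w_n&=(-1)^{(n-1)/2}r^n\big(\psi_n+O(r^2)\big),\\
\psi_1&=\phi,\qquad
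\psi_n=\rho\,(A-\mu_1+\beta)^{-1}\sum_{\substack{a+b+c=n\\a,b,c\in\cN_0}}\psi_a\psi_b\psi_c\quad(n>1).
\end{split}
\end{equation}
The sums are not empty, by Lemma~\ref{L:freq}(a). As $\beta\to0$, the operator $\beta(A-\mu_1+\beta)^{-1}$ tends
to the projection onto $\phi$, and $\int_\Omega\phi^4>0$. By induction on $n$,
\begin{equation}\label{E:shape}
\psi_n/\|\psi_n\|_{L^2}\to\phi\quad\text{in }C(\bar\Omega)\quad\text{as }\beta\to0 .
\end{equation}

Up to order $r^4$, the number $\beta$ enters the equations for $v$ and $W_1$ only through the term
$3\rho r^2W_1^2W_3=-3\rho r^4\phi^2\psi_3+O(r^6)$ in the equation for $W_1$. So the coefficient of $r^4$ in
$\xi(r)$ is the sum of a number independent of $\beta$ and of
\[
3\rho^2\big\langle(A-\mu_1+\beta)^{-1}\phi^3,\phi^3\big\rangle .
\]
It is nonzero for all small $\beta$. For such $\beta$, we have $\xi'(r)\ne0$ for all small $r>0$.

\emph{Step 2: the branch satisfies {\rm(c)} for small $r>0$.} Let $s_*=(\mu_2-\mu_1)/2$, and add a real number
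$y\in[-s_*,s_*]$ to the multiplier at $(0,\pm1)$. The function $u$ is even in $\theta_2$ and the pump multipliers
are real. So $B$ splits into an even and an odd part with respect to $\theta_2$.

Divide $e^2u$ by $r$ and let $r\to0$. The odd part tends to the direct sum of copies of $A-\mu_1+\beta$ and of the
operator $A-\mu_1+y$ bordered with $\phi$. This limit is invertible. The even part tends to the direct sum of
$B_1(u^*,d^*)$, $A-\mu_1+y$, and copies of $A-\mu_1+\beta$. In the even part, we eliminate all unknowns except the
$\phi$-component at $(0,1)$. This leaves a scalar Schur complement $\Theta_r(y)$ that tends to $y$ in
$C^1[-s_*,s_*]$. For small $r$, it has at most one zero.

This zero is not $y=0$. Indeed, a kernel element of the even part at $y=0$ solves the linearization of the
equations of Step~1 with no variation of $\xi$. By the invertibility found in Step~1, it is a multiple of the
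derivative of the branch with respect to $r$. Since $\xi'(r)\ne0$, it vanishes. We can thus choose $\varsigma$ such
that $B(u,d+s_2\tilde e^2)$ is invertible for $0\le s_2\le s_*$.

The path has three pieces. First we keep $s_1>0$ very small and raise $s_2$ to $s_*$. This piece is regular by
\eqref{E:phase}. Next we raise $s_1$ to $s_0$. Here regularity is equivalent to the invertibility of $B_1$. This
holds at $r=0$, because $A-\mu_1\pm s_*$ is invertible, and hence for small $r$. Finally, we remove the small term
$\eta_1e^1$ and send the pump multipliers to $\infty$ parallel to the imaginary axis. Again, this piece is regular
at $r=0$ and hence for small $r$.

\emph{Step 3: the harmonics $n'$.} Fix $\beta$ and $r$. Give $(0,n')$ the multiplier $\lambda_n/\delta$, where
$\lambda_n$ is non-real. As $\delta\to0$, this is a small change of $d$. Lemma~\ref{L:pert}(b) provides solutions
$u$ that tend to $v+w$, after a small correction of $d$ in the directions $e^1,e^2$. Property (c) persists by
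Lemma~\ref{L:pert}(a). To see this, move to a fixed small $(s_1,s_2)$, remove the correction, send the new entries
to $\infty$ along their rays, and follow the path of Step~2.

Since $z(z-\Delta)^{-1}\to I$ strongly along non-real rays,
\[
u_{0,n'}/\delta\to-\rho\,(w^3)_{n'}/\lambda_n,\qquad\Delta u_{0,n'}\to0\qquad\text{in }L^2(\Omega).
\]
In particular, $u\to v+w$ in $\|\cdot\|_*$. By Lemma~\ref{L:freq}(b), $R'(u)_{0,n}=6\rho\,u_{0,n'}u_{0,n''}$, so
\[
R'(u)_{0,n}/\delta\to-6\rho^2(w^3)_{n'}\,w_{n''}/\lambda_n\qquad\text{in }L^2(\Omega).
\]
By Lemma~\ref{L:freq}(a), \eqref{E:psi} and \eqref{E:shape}, we have $(w^3)_{n'}w_{n''}=a_n(\phi^4+o(1))$ with real
$a_n\ne0$. The error is uniformly small if first $\beta$ and then $r$ is small. We take
$\lambda_n=-6\rho^2a_n/\alpha_n$. Choosing $\beta$, $r$ and $\delta$ successively small gives the required sequence.
\end{proof}

\section{Construction of a regular path}\label{S:path}

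We apply Lemma~\ref{L:pump} with
\begin{equation}\label{E:alpha}
e^{-i\pi/4}\big(\alpha_{\nu_\iota},\alpha_{\nu_\iota\pm q}\big)=\Big(1,\frac{i}{\sqrt2}\Big)\quad(\iota\in I_1),
\qquad e^{-i\pi/4}\alpha_{\nu_\iota\pm q}=\pm\frac{i}{\sqrt2}\quad(\iota\in I_2).
\end{equation}
The common factor $e^{i\pi/4}$ only serves to make these numbers non-real. Two further groups of harmonics are now
used, together with their negatives. The \emph{copy harmonics} are $(k,q)$, $k\in S$. The \emph{mediator} with index
$\iota=(k,j)\in I$ is the single harmonic $(k,\nu_\iota)$.

\begin{lemma}\label{L:adjoint}
Along a subsequence, the multipliers $d$ of Lemma~\ref{L:pump} can be given finite values at the copy harmonics and at
the mediators from $I_2$ such that the following holds. The function $u$ still solves $(E_d)$, and $B(u,d)$ is
invertible. For all small $s_1,s_2>0$, the multiplier $d+s_1\tilde e^1+s_2\tilde e^2$ can be joined to the multiplier
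with all entries $\infty$ by a path that is regular for $u$. Only base, pump, copy and mediator harmonics are finite
on this path.
\end{lemma}

\begin{proof}
\emph{The couplings.} Let $V=R'(u)$. The function $u$ has only base harmonics and harmonics $(0,n)$ with odd $n$.
Hence, for even $n\ne0$, we have $V_{k,n}=0$ unless $k=0$ and $n$ is a sum of two elements of $\pm\cN$. Likewise,
$R(u)_{k,n}=0$ unless $n$ is such a sum. For odd $n$, we have $V_{k,n}=0$ unless $n\in\pm\cN$. By
Lemma~\ref{L:freq}(c), this has three consequences.
\begin{itemize}
\item $R(u)$ vanishes at the copy harmonics and at the mediators from $I_2$. So $u$ solves $(E_d)$ for any values of
$d$ there.
\item Multiplication by $V$ does not couple these harmonics to the base and pump harmonics.
\item It does not couple different mediators, or a mediator and its negative, or $(k,q)$ and $(k',-q)$.
\end{itemize}

Let $A^\delta=-\Delta+V_{0,0}$ have the eigenvalues $\mu_l^\delta$ and real orthonormal eigenfunctions
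$\phi_l^\delta$. We pass to a subsequence such that, for $j,l\le J$,
\[
\phi_l^\delta\to\phi_l\ \text{ in }L^2(\Omega),\qquad
\frac{\mu_l^\delta-\mu_j^\delta}{2\delta^2}\to t_{lj}\in[-\infty,\infty].
\]
The $\phi_l$ form an orthonormal basis of the range of $\Pi$. By \eqref{E:res}, the $\phi_l^\delta$ are bounded in
$C(\bar\Omega)$. Consider the multipliers $D(\sigma,\zeta_1,\zeta_2)$ with the entries
\[
d^\circ_k+\sigma\ \text{ at }(k,0),\qquad
\overline{d^\circ_k}+\sigma\ \text{ at }(k,q),\qquad
-\mu_j^\delta+2\delta^2\zeta_h\ \text{ at the mediator }(k,j)\in I_h,
\]
for $k\in S$ and $h=1,2$. They have the conjugate entries at the negatives of these harmonics and are infinite
elsewhere. The value $\zeta_h=\infty$ is allowed.

\emph{Elimination of the mediators.} We write the base and copy part of a function as
\[
v+\sqrt2\,(a\cos q\theta_2-b\sin q\theta_2),\qquad v,a,b\in X .
\]
Up to a bounded operator whose norm tends to zero, the corresponding diagonal block of $L(u,D)$ is
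$L_\sigma\oplus L_\sigma^*\oplus L_\sigma^*$. The equation for the coefficient $z_\iota$ at the mediator
$\iota=(k,j)\in I_h$ is $(A^\delta-\mu_j^\delta+2\delta^2\zeta_h)z_\iota+T_\iota=0$, where
\[
T_\iota=V_{0,\nu_\iota}v_k+V_{0,\nu_\iota-q}\frac{a_k+ib_k}{\sqrt2}+V_{0,\nu_\iota+q}\frac{a_k-ib_k}{\sqrt2}.
\]
Eliminating the $z_\iota$ adds the bilinear form
\begin{equation}\label{E:schur}
-2\Re\sum_{\iota\in I}\big\langle(A^\delta-\mu_j^\delta+2\delta^2\zeta_h)^{-1}T_\iota,T'_\iota\big\rangle
\end{equation}
to the diagonal block. Here $T'_\iota$ is formed with the test functions $v',a',b'$.

We expand the resolvents in the eigenfunctions of $A^\delta$. For bounded $\Re\zeta_h$, the terms with $l>J$ tend to
zero in norm, because $\mu_J<\mu_{J+1}$ and $\|V_{0,n}\|_{C(\bar\Omega)}\to0$ for $n\ne0$. In the terms with $l\le J$,
Lemma~\ref{L:pump}(b) and \eqref{E:alpha} allow us to replace $e^{-i\pi/4}T_\iota/\delta$ by $\phi^4(v_k+ia_k)$ for
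$\iota\in I_1$ and by $\phi^4b_k$ for $\iota\in I_2$. Define
\[
h_l(\zeta)=\sum_{j=1}^J\frac1{t_{lj}+\zeta},\qquad
H(\zeta)w=\sum_{l=1}^Jh_l(\zeta)\,\phi^4\phi_l\int_\Omega\phi^4\phi_l\,w\,dx ,
\]
where terms with infinite $t_{lj}$ are zero. Then \eqref{E:schur} tends in norm to
\[
-\Re\langle H(\zeta_1)(v+ia),v'+ia'\rangle-\Re\langle H(\zeta_2)b,b'\rangle .
\]
Since $t_{ll}=0$, we have $\Im h_l(iy)<0$ for $y>0$, and $h_l(-y)\to-\infty$ as $y\downarrow0$. Fix $y_0>0$, smaller than
all nonzero $|t_{lj}|$, such that $h_l(-y_0)\le-\gamma$ for all $l$. Let $Z$ be the curve that follows the quarter circle
from $-y_0$ to $iy_0$ and then the imaginary axis to $\infty$. For $\zeta_1,\zeta_2\in Z$ and small $\delta$, the
resolvents in \eqref{E:schur} exist, and the convergence is uniform.

Write $H(\zeta_1)=H_1+iH_2$ with real symmetric operators $H_1,H_2$, and let $H_3$ be the real part of $H(\zeta_2)$. The
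limit system is
\begin{equation}\label{E:limit}
(L_\sigma-H_1)v+H_2a=0,\qquad(L_\sigma^*-H_1)a-H_2v=0,\qquad(L_\sigma^*-H_3)b=0 .
\end{equation}

\emph{Invertibility of the limit system.} We show that \eqref{E:limit} has only the trivial solution in three cases.

Case 1: $\zeta_2=-y_0$, $\zeta_1=\infty$, $\sigma=0$. We have $-\langle H_3b,b\rangle\ge\gamma\|\Pi(\phi^4b)\|^2$, so
$b=0$ by \eqref{E:coer}. Moreover, $v=a=0$ because $L_0$ is invertible.

Case 2: $\zeta_2=-y_0$, $\zeta_1=iy$ with $y_0\le y<\infty$, and \emph{any} $\sigma\ge0$. Again $b=0$. We test the first
equation with $a$, the second with $v$, and subtract. The terms with $L_\sigma$ and $H_1$ cancel, and we obtain
\[
\langle H_2a,a\rangle+\langle H_2v,v\rangle=0 .
\]
As $\Im h_l(iy)<0$ for all $l$, this gives $\Pi(\phi^4v)=\Pi(\phi^4a)=0$. Hence $L_\sigma v=0$ and $L_\sigma^*a=0$. Now
\eqref{E:coer} yields $v=a=0$.

Case 3: $\zeta_1,\zeta_2\in Z$ and $\sigma=\sigma_1:=C_1+1+\sup_Z\|H\|$. Then the system is coercive.

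Start at $(\sigma,\zeta_1,\zeta_2)=(0,\infty,-y_0)$. Move $\zeta_1$ to $iy_0$, raise $\sigma$ to $\sigma_1$, and send
$\zeta_1$ and $\zeta_2$ along $Z$ to $\infty$. The limit operators are invertible along this compact path. So, for small
$\delta$, the corresponding path of multipliers $D$ is regular for $u$. Finally, let $\sigma\to\infty$. This piece is
regular by coercivity and ends with all entries infinite.

\emph{Conclusion.} At the copy harmonics and the mediators from $I_2$, we give $d$ the entries of $D(0,\infty,-y_0)$. As
long as the mediators from $I_1$ are infinite, these harmonics form a direct summand of $L$ and of $B$. For small
$\delta$, this summand is invertible by Case~1. Hence $B(u,d)$ is invertible, and the path of Lemma~\ref{L:pump}(c)
becomes a regular path that ends at $D(0,\infty,-y_0)$. We continue it by the path just constructed.
\end{proof}

\section{Proof of the main theorem}

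By Lemma~\ref{L:trunc}, we may assume that $u^*$ is of type (i) or (iii). Fix $(u,d)$ from Lemma~\ref{L:adjoint}, with
$\|u-u^*\|_*$ as small as we wish. It remains to remove the infinite entries and to verify the assumptions of
Theorem~\ref{T:path}. We first treat type (iii). Harmonics are again labelled by integers $k$.

\subsection{Passage to a finite gain}

For $\theta\in\R/2\pi\Z$, let $u^\theta$ be obtained from $u$ by the shift $\theta_2\mapsto\theta_2+\theta$. By
equivariance, all statements of Lemma~\ref{L:adjoint} hold for $u^\theta$, with the same multipliers and paths and with
$\ell_2$ shifted accordingly.

Let $d^\kappa$ be obtained from $d$ by replacing each infinite entry $d_k$ by $ik\omega+\kappa$. Then $d^\kappa\to d$ as
$\kappa\to\infty$. For large $\kappa$, Lemma~\ref{L:pert}(b) gives solutions $\bar u^\theta$ near $u^\theta$ with the
multipliers
\[
\bar d^\theta=d^\kappa+\eta_1(\theta)e^1+\eta_2(\theta)e^2,\qquad\bar d^\theta_0=0 .
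\]
By the implicit function theorem and its uniqueness statement, $(\bar u^\theta,\eta(\theta))$ is smooth and
$2\pi$-periodic in $\theta$. It tends to $(u^\theta,0)$, uniformly together with its first derivative in $\theta$. The
operators $(ik\omega-\Delta)(ik\omega+\kappa-\Delta)^{-1}$ are contractions in $L^2(\Omega)$ and tend strongly to zero.
So also $\|\bar u^\theta-u^\theta\|_*\to0$ uniformly in $\theta$. Since $\|u^\theta-u^*\|_*=\|u-u^*\|_*$, each
$\bar u^\theta$ satisfies the two estimates of Theorem~\ref{T:main} for large $\kappa$.

\subsection{Choice of the phase}

For $\tau\in\{1,2\}$ and $y\in\R^2$, put $\Lambda_\tau(y)=py_1-y_2/\tau$. Fix $c_0>0$ with
$|\Lambda_1(y)|+|\Lambda_2(y)|\ge5c_0|y|$. If $\eta$ is constant, we take any $\theta$ and $\tau$. Otherwise we choose
them such that
\begin{equation}\label{E:choice}
\Lambda_\tau(\eta'(\theta))>c_0|\eta'(\theta)| .
\end{equation}
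This is possible. If not, then, since $\eta'$ has mean zero,
\[
\int|\Lambda_\tau(\eta')|\,d\theta=2\int\Lambda_\tau(\eta')^+\,d\theta\le2c_0\int|\eta'|\,d\theta\qquad(\tau=1,2),
\]
which contradicts the choice of $c_0$. From now on we write $\bar u$, $\bar d$ and $\eta'$ for the values at this
$\theta$, and we put $\tilde e=\tilde e^1+\tau\tilde e^2$.

\subsection{The initial part of the path}

Let $\chi_2=\partial_\theta\bar u^\theta$ and $\chi_1=\omega^{-1}\partial_t\bar u-p\chi_2$. Differentiating the equation
with respect to $\theta$ and $t$ gives
\[
L(\bar u,\bar d)(b_1\chi_1+b_2\chi_2)=(pb_1-b_2)\sum_j\eta_j'\,e^j\bar u .
\]
Each Fourier coefficient of $\chi_j-\partial_ju^\theta$ tends to zero as $\kappa\to\infty$. The $\ell_i$ and
$\tilde e^i$ involve only finitely many harmonics. So the matrix $(\ell_i(\chi_j))$ is invertible, and \eqref{E:phase}
gives $\tilde e^i\chi_j=\delta_{ij}e^j\bar u+o(1)$. By Lemma~\ref{L:pert}(a), there is $\bar s>0$ such that
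$B(\bar u,\bar d+s\tilde e)^{-1}$ is bounded uniformly for $0\le s\le\bar s$ and all large $\kappa$. We take $\bar s$ so
small that Lemma~\ref{L:adjoint} applies to $(s_1,s_2)=(\bar s,\tau\bar s)$.

Let $L(\bar u,\bar d+s\tilde e)v=h$. Write $v=v'+b_1\chi_1+b_2\chi_2$ with $\ell_1(v')=\ell_2(v')=0$. Then
\[
L(\bar u,\bar d+s\tilde e)v'+\sum_ja_je^j\bar u=h+s\,|b|\,o(1),\qquad
a=\left[s\begin{pmatrix}1&0\\0&\tau\end{pmatrix}+\begin{pmatrix}\eta_1'\\ \eta_2'\end{pmatrix}
\begin{pmatrix}p&-1\end{pmatrix}\right]b .
\]
Hence
\begin{equation}\label{E:est}
\|v'\|_\W+|a|\le C\|h\|_\W+s\,|b|\,o(1).
\end{equation}
The matrix in brackets has the determinant $\tau s\,(s+\Lambda_\tau(\eta'))$, and its entries are $O(s+|\eta'|)$. By
\eqref{E:choice}, or because $\eta'=0$, we get $s|b|\le C|a|$ with $C$ independent of $\kappa$. For large $\kappa$, the
last term in \eqref{E:est} can thus be absorbed. This proves
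\begin{equation}\label{E:start}
\|L(\bar u,\bar d+s\tilde e)^{-1}\|\le C_\kappa/s,\qquad0<s\le\bar s .
\end{equation}

For $s=0$ and $h=0$, the same calculation shows that $\ker L(\bar u,\bar d)$ consists of all $b_1\chi_1+b_2\chi_2$ with
$(pb_1-b_2)\eta'=0$. Under \eqref{E:choice}, the kernel is $\R\,\partial_t\bar u$, which is tangent to the curve of time
shifts of $\bar u$. If $\eta$ is constant, all time shifts of all $\bar u^\theta$ solve $(E_{\bar d})$. Near $\bar u$,
they contain a surface whose tangent plane is spanned by $\chi_1,\chi_2$ and hence equals the kernel. In both cases, the
manifold required in Theorem~\ref{T:path} exists.

\subsection{The remaining part of the path}

Take the path of Lemma~\ref{L:adjoint} that starts at $d+\bar s\tilde e$. By compactness and Lemma~\ref{L:pert}(a), there
is $\epsilon>0$ with the following property. The path stays regular if $u$ is replaced by any function within distance
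$\epsilon$ of some $u^\theta$ in $\W$, and if any entries with $m<\epsilon$ are replaced by other values with
$m<\epsilon$.

The set $\{z\in\C:m(z)<\epsilon\}$ is invariant under translations to the right and contains a right half-plane. So it is
path connected, its intersection with $\R$ is an interval, and it contains all $ik\omega+\kappa$ for large $\kappa$. Near
each parameter interval on which a varying entry is infinite, we reroute this entry through that set, keeping the symmetry
in $k$. Entries that are infinite at an end of the path, or throughout, are given the value $ik\omega+\kappa$ there. For
large $\kappa$, this yields a path of finite multipliers from $d^\kappa+\bar s\tilde e$ to $(ik\omega+\kappa)_{k\in\Z}$
that is regular for $\bar u$. The short segment from $\bar d+\bar s\tilde e$ to $d^\kappa+\bar s\tilde e$ is regular as
well.

We join these pieces to the segment in \eqref{E:start}. For large $\kappa>C_R$, all assumptions of Theorem~\ref{T:path}
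are satisfied. Hence there is a controller for which $\bar u$ is stable.

For type (i), we have $p=1$, and the shift in $\theta_2$ is the time shift. No phase has to be chosen. We take $\theta=0$,
$\tilde e=\tilde e^2$ and the single function $\chi_2=\omega^{-1}\partial_t\bar u$, which lies in
$\ker L(\bar u,\bar d)$. The argument above applies with the scalar relation $a=sb$. The kernel is $\R\,\partial_t\bar u$,
and the manifold in Theorem~\ref{T:path} consists of time shifts of $\bar u$. This completes the proof of
Theorem~\ref{T:main}. \hfill$\Box$

\section{Examples}

\begin{example}[An unstable steady state]
We take the data $\Omega=(-20,20)$ and $R(u)=u(u-\frac14)(u-1)$ from the computations of \cite{NST}. At $u^*=\frac14$, the
operator $-\Delta+R'(u^*)$ has the eigenvalues $(j\pi/40)^2-3/16$, $j\ge0$. Six of them are negative and none is zero. By
Remark~\ref{R:exact}, every controller leaves at least six unstable directions. Nevertheless, for each $P$ and
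$\varepsilon$, some controller has an orbitally exponentially stable $P$-periodic solution within distance $\varepsilon$ of
$\frac14$. Its control force is less than $\varepsilon$ in $L^2(\Omega)$ at all times. The same conclusion holds for every
nondegenerate steady state with transition layers.
\end{example}

\begin{example}[Standing and rotating waves]
Let $R(u)=u^3-au$ with $a>0$, and let $Z\ne0$ solve the Ginzburg--Landau equation
\[
\Delta Z+\lambda Z-3|Z|^2Z=0\ \text{ in }\Omega,\qquad\partial_nZ=0\ \text{ on }\partial\Omega,
\]
for some $\lambda\in\R$. Assume that the kernel of its linearization is $\R\,iZ$ and that $a$ is not an eigenvalue of
$-\Delta+6|Z|^2$. Then $u^*=2\Re(Z(x)e^{i\omega t})$ solves \eqref{E:HB} with $S=\{0,\pm1\}$ and $d_{\pm1}=a-\lambda$. The
linearized system is self-adjoint and has the kernel $\R\,\partial_tu^*$, so $u^*$ is of type (iii) with $z=i$. Hence, for
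every frequency $\omega$, this pattern is a uniform limit of stable closed-loop solutions. No stability of $Z$ is required.
A real $Z$ gives a standing wave. On a disc, a vortex $Z=Z_0(r)e^{in\varphi}$ that satisfies the two assumptions gives a
rotating wave with $n$ arms.
\end{example}

\begin{thebibliography}{99}\small
\bibitem{BS} Bleich, M.E., Socolar, J.E.S.: Controlling spatiotemporal dynamics with time-delay feedback.
Phys. Rev. E 54, R17 (1996)
\bibitem{CMT18} Casas, E., Mateos, M., Tr\"oltzsch, F.: Measure control of a semilinear parabolic equation with a nonlocal
time delay. SIAM J. Control Optim. 56 (2018); arXiv:1805.00689
\bibitem{CMT19} Casas, E., Mateos, M., Tr\"oltzsch, F.: Optimal time delays in a class of reaction-diffusion equations.
Optimization 68 (2019); arXiv:1805.01914
\bibitem{CH} Casten, R.G., Holland, C.J.: Instability results for reaction diffusion equations with Neumann boundary
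conditions. J. Differential Equations 27, 266--273 (1978)
\bibitem{CR} Crandall, M.G., Rabinowitz, P.H.: Bifurcation from simple eigenvalues. J. Funct. Anal. 8, 321--340 (1971)
\bibitem{dWS} de Wolff, B., Schneider, I.: Geometric invariance of determining and resonating centers: odd- and any-number
limitations of Pyragas control. Chaos 31, 063125 (2021)
\bibitem{FFGHS} Fiedler, B., Flunkert, V., Georgi, M., H\"ovel, P., Sch\"oll, E.: Refuting the odd-number limitation of
time-delayed feedback control. Phys. Rev. Lett. 98, 114101 (2007)
\bibitem{Ma} Matano, H.: Asymptotic behavior and stability of solutions of semilinear diffusion equations.
Publ. Res. Inst. Math. Sci. 15, 401--454 (1979)
\bibitem{Me} Meerkov, S.M.: Principle of vibrational control: theory and applications.
IEEE Trans. Automat. Control 25, 755--762 (1980)
\bibitem{Mi} Milnor, J.: Introduction to Algebraic $K$-Theory. Princeton University Press (1971)
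\bibitem{Na} Nakajima, H.: On analytical properties of delayed feedback control of chaos. Phys. Lett. A 232, 207--210 (1997)
\bibitem{NST} Nestler, P., Sch\"oll, E., Tr\"oltzsch, F.: Optimization of nonlocal time-delayed feedback controllers.
Comput. Optim. Appl. 64 (2016); arXiv:1505.02038
\bibitem{Ni} Nittka, R.: Regularity of solutions of linear second order elliptic and parabolic boundary value problems on
Lipschitz domains. J. Differential Equations 251, 860--880 (2011)
\bibitem{Ou} Ouhabaz, E.M.: Analysis of Heat Equations on Domains. Princeton University Press (2005)
\bibitem{Py92} Pyragas, K.: Continuous control of chaos by self-controlling feedback. Phys. Lett. A 170, 421--428 (1992)
\bibitem{Py01} Pyragas, K.: Control of chaos via an unstable delayed feedback controller.
Phys. Rev. Lett. 86, 2265--2268 (2001)
\bibitem{Sch} Schneider, I.: Spatio-temporal feedback control of partial differential equations.
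Ph.D. thesis, Freie Universit\"at Berlin (2016)
\bibitem{SD} Schneider, I., Dai, J.-Y.: Symmetry groupoids for pattern-selective feedback stabilization of the
Chafee--Infante equation. arXiv:2303.18078 (2023)
\bibitem{Si} Sieber, J.: Generic stabilizability for time-delayed feedback control. Proc. R. Soc. A 472, 20150593 (2016)
\bibitem{Ta} Tannenbaum, A.: Feedback stabilization of linear dynamical plants with uncertainty in the gain factor.
Internat. J. Control 32, 1--16 (1980)
\bibitem{Wu} Wu, J.: Theory and Applications of Partial Functional Differential Equations. Springer (1996)
\bibitem{YBL} Youla, D.C., Bongiorno, J.J., Lu, C.N.: Single-loop feedback-stabilization of linear multivariable dynamical
plants. Automatica 10, 159--173 (1974)
\end{thebibliography}

\end{document}
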